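\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tP}{\widetilde{\Psi}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\Def}{\operatorname{def}}

\title{Sharp error bounds for regularized blowups in a mean-field neural network with voltage-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Poissonian mean-field models of integrate-and-fire networks, the firing rate drives both the drift and the noise of a neuron, and it may diverge in finite time. Papadopoulos and Taillefumier showed that a fixed-point problem for a time change selects a unique physical continuation, which is the limit of a buffered dynamics. Their result assumes constant coefficients, nonexplosive initial data and refractory periods bounded away from zero, and it gives no rate. We prove existence and uniqueness for smooth voltage-dependent coefficients with bounded derivatives, bounded and uniformly elliptic external and recurrent noises, and any initial voltage law. The distribution functions of the refractory period and of its initial residual need only be locally Lipschitz on $[0,\infty)$, so the refractory period may vanish. We determine the parameters for which eternal blowups can occur. Our main estimate states that, on bounded horizons, the distance from any regularized dynamics to the physical solution is comparable to its defect in conserving spikes. It follows that a buffer capping the interaction rate at $1/\delta$ converges at rate $\delta$, and no faster if a synchronous event occurs. Synaptic filters with mean latency $\delta$ converge to the same limit at rate $\delta^{1/2}$, which is optimal in general. For the exponential filter and nondegenerate blowups, the exact order is $\delta^{2/3}$.
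\end{abstract}

\section{Introduction}

\subsection{Background}

An integrate-and-fire neuron is described by the distance $x>0$ from its voltage to a threshold. The neuron spikes when $x$ reaches zero, stays inactive for a refractory period, and restarts from $\Lambda>0$. In the diffusion approximation of a large network, both the mean and the variance of the input are affine in the population firing rate $f$ \cite{Bru}. The density of active neurons then obeys
\begin{equation}\label{eq:pde}
\begin{gathered}
\partial_t p=\partial_x\big[(\nu_1+\lambda_1f)p\big]+\tfrac12\partial_x^2\big[(\nu_2+\lambda_2f)p\big]+r(t)\,\delta_\Lambda,\qquad p(t,0)=0,\\
f(t)=\tfrac12\big(\nu_2(0)+\lambda_2(0)f(t)\big)\,\partial_xp(t,0),
\end{gathered}
\end{equation}
where $r$ is the reset rate. The functions $\nu_1(x),\nu_2(x)$ describe the leak and the external input, and $\lambda_1(x),\lambda_2(x)$ describe the recurrent input.

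Equations of this type can blow up in finite time \cite{CCP}. In \eqref{eq:pde}, the rate $f$ diverges when $\partial_xp(t,0)$ reaches $2/\lambda_2(0)$. A positive fraction of the network may then spike at once, an event called a full blowup. The equation does not say how large this event is, so a selection principle is needed. For $\lambda_2=0$, one was given by Delarue, Inglis, Rubenthaler and Tanr\'e \cite{DIRT}. For $\lambda_2>0$, Taillefumier and Whitman \cite{TW} and Dou and Zhou \cite{DZ} unfolded blowups by a change of time, with different rules for ending them; see also \cite{ST}.

\subsection{Motivation}

The closest earlier work is that of Papadopoulos and Taillefumier \cite{PT}. They prove that the rule of \cite{TW} defines a unique global solution \cite[Theorem 1.3]{PT}. They call it physical because it is the limit, as $\delta\downarrow0$, of a dynamics in which spikes wait in a buffer that is emptied at rate $1/\delta$ \cite[Theorem 1.6]{PT}. Two questions remain.

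The first concerns the hypotheses. In \cite{PT} the four coefficients are positive constants, the initial data are nonexplosive, and the refractory period has a smooth density supported away from zero. When $\nu_2/\lambda_2$ depends on the voltage, as in conductance-based models \cite{Ric}, the time change no longer removes the unknown from the diffusion coefficient. The comparison of Brownian paths used in \cite{PT} is then unavailable.

The second concerns the limit. It is obtained by compactness, for one particular mechanism. One would like to know which other mechanisms select the same solution, and how fast. Quantitative results are known for related models without reset and with $\lambda_2=0$. Hambly, Petronilia, Reisinger, Rigger and S{\o}jmark \cite{HPRRS} give a rate for smoothed feedback before the first explosion. Blore and Hambly \cite{BH} obtain stability estimates and rates through blowups, under conditions on the density at the blowup times.

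\subsection{Results}

\begin{definition}\label{def:data}
Admissible data consist of $\Lambda>0$ and the following.
\begin{itemize}
\item[(H1)] Functions $\nu_1,\lambda_1,\nu_2,\lambda_2\in C^\infty([0,\infty))$ whose derivatives of each positive order are bounded. The functions $\nu_2,\lambda_2$ are bounded above and below by positive constants.
\item[(H2)] A refractory law on $[0,\infty)$ whose distribution function $P$ is locally Lipschitz on $[0,\infty)$. The mass $P(0)$ at zero is any number in $[0,1]$.
\item[(H3)] A nonnegative measure $p_0$ on $(0,\infty)$ and a nondecreasing, locally Lipschitz function $R_0$ on $[0,\infty)$, with $R_0(0)=0$ and $p_0((0,\infty))+R_0(\infty)=1$.
\end{itemize}
\end{definition}

Here $p_0$ is the initial law of the active neurons, and $R_0(t)$ is the mass of initially inactive neurons that are reset by time $t$. Thus $r$ is the derivative of $R_0(t)+\int_0^tP(t-s)f(s)\,\dd s$. We rescale $x$ and $t$ so that
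\[
\nu_2(0)=\lambda_2(0)=1,
\]
and we set $L^\nu=\frac12\nu_2\partial_x^2-\nu_1\partial_x$ and $L^\lambda=\frac12\lambda_2\partial_x^2-\lambda_1\partial_x$.

Following \cite{TW,PT}, we observe a neuron that has received the cumulative recurrent input $\tF(t)$ on the clock $\sigma=\Phi(t)=t+\tF(t)$. The inverse $\Psi$ of $\Phi$ belongs to the set $\I$ of nondecreasing, $1$-Lipschitz functions on $[0,\infty)$ that vanish at zero. Conversely, each $\Psi\in\I$ describes an input: at clock $\sigma$, a time $\Psi(\sigma)$ has elapsed and an amount $\sigma-\Psi(\sigma)$ of spikes has been delivered.

\begin{definition}\label{def:neuron}
Given $\Psi\in\I$, the time-changed neuron diffuses, while active, with generator
\[
L_\sigma=\Psi'(\sigma)L^\nu+(1-\Psi'(\sigma))L^\lambda .
\]
When it hits zero at clock $\tau$, it spikes and draws an independent $\xi$ with law $P$. It restarts from $\Lambda$ at the first $\sigma\ge\tau$ with $\Psi(\sigma)-\Psi(\tau)\ge\xi$. Initially, it is either active with law $p_0$, or inactive until $\Psi$ reaches a random level with defective distribution function $R_0$. We denote by $G[\Psi](\sigma)$ its expected number of spikes in $[0,\sigma]$. The excess function
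\[
D[\Psi](\sigma)=G[\Psi](\sigma)-\big(\sigma-\Psi(\sigma)\big)
\]
is the amount of spikes emitted but not yet delivered.
\end{definition}

Our first result extends \cite[Theorem 1.3]{PT}. Let $m\in(0,\infty]$ be the mean time that the diffusion with generator $L^\lambda$ takes to reach zero from $\Lambda$.

\begin{theorem}\label{th:wp}
For all admissible data, there is exactly one $\Psi\in\I$ such that
\begin{equation}\label{eq:fp}
\Psi(\sigma)=\sup_{0\le\tau\le\sigma}\big(\tau-G[\Psi](\tau)\big),\qquad\sigma\ge0 .
\end{equation}
If $P(0)<1$ or $m>1$, its lifespan $T^*=\lim_{\sigma\to\infty}\Psi(\sigma)$ is infinite. If $P(0)=1$ and $m\le1$, there is an initial condition for which $T^*=0$.
\end{theorem}

We call $\Psi$ the physical solution. Its flat sections are the full blowups, and $T^*<\infty$ is an eternal blowup. To compare an arbitrary input with the physical one, we measure how badly it fails to deliver the spikes that it causes.

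\begin{definition}\label{def:defect}
The defect $\Def_S(\tP)$ of $\tP\in\I$ on $[0,S]$ is the infimum of the numbers $\eta>0$ such that
\begin{itemize}
\item[(D1)] $D[\tP]\ge-\eta$ on $[0,S]$;
\item[(D2)] $\tP(\sigma_2)-\tP(\sigma_1)\le\eta$ whenever $D[\tP]>\eta$ on $(\sigma_1,\sigma_2)\subset[0,S]$.
\end{itemize}
\end{definition}

Condition (D1) says that at most $\eta$ spikes are delivered before being emitted. Condition (D2) says that an excess larger than $\eta$ never persists for more than $\eta$ units of original time. Neither refers to the physical solution. We write $\|\cdot\|_S$ for the supremum norm on $[0,S]$. For two time changes, this norm compares the completed graphs of the inputs along the lines $t+\tF=\sigma$, as the L\'evy metric does.

\begin{theorem}\label{th:defect}
For all admissible data and $S>0$, there is $C>0$ such that every $\tP\in\I$ satisfies
\[
C^{-1}\Def_S(\tP)\le\|\tP-\Psi\|_S\le C\Def_S(\tP).
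\]
The constant depends only on $S$, $\Lambda$, the coefficients, and the Lipschitz constants of $P$ and $R_0$ on $[0,S]$.
\end{theorem}

Thus a family of regularized dynamics converges to the physical solution if and only if its defects tend to zero. Nothing is assumed about the number or the shape of the blowups. We apply this to two mechanisms.

\begin{definition}\label{def:mech}
For $\delta>0$, set $\delta_2=\delta/(1+\delta)$. The $\delta$-buffered dynamics of \cite[Proposition 5.1]{PT} is given by
\begin{equation}\label{eq:buf}
\Psi_\delta(\sigma)=\delta_2\sigma+\sup_{0\le\tau\le\sigma}\big((1-\delta_2)\tau-G[\Psi_\delta](\tau)\big).
\end{equation}
For a probability measure $K$ on $(0,\infty)$, a $K$-filtered dynamics on $[0,S]$ is an increasing $\tP\in\I$ for which the input $\tF(t)=\tP^{-1}(t)-t$ and the output $F=G[\tP]\circ\tP^{-1}$ satisfy
\[
\tF(t)=\int_{(0,t]}F(t-s)\,K(\dd s),\qquad 0\le t\le\tP(S).
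\]
\end{definition}

Equation \eqref{eq:buf} says that the excess is nonnegative and that the delivery rate is at most $1/\delta$, with equality while the excess is positive. In a filtered dynamics, each spike is delivered after a latency with law $K$. The next definition is used only in part (c) of Theorem~\ref{th:rates}.

\begin{definition}\label{def:nd}
The physical solution is nondegenerate on $[0,S]$ if $G[\Psi]$ has a continuous derivative $g$ there and the following hold. The set $\{D[\Psi]>0\}\cap[0,S]$ is a union of $n\ge1$ intervals $(S_k,U_k)$ with $0<S_1<U_1<\dots<S_n<U_n<S$. Outside $\bigcup_k[S_k,U_k)$, we have $g<1$. At each $S_k$, the function $g$ has a positive derivative.
\end{definition}

\begin{theorem}\label{th:rates}
Consider admissible data and $S>0$. The constant $C$ below has the same dependence as in Theorem~\ref{th:defect}.
\begin{itemize}
\item[(a)] Equation \eqref{eq:buf} has a unique solution in $\I$. If $J\ge0$ is the largest length of an interval of $[0,S]$ on which $\Psi$ is constant, then
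\[
\frac{J\delta}{2(1+\delta)}\le\|\Psi_\delta-\Psi\|_S\le C\delta,
\qquad
\limsup_{\delta\downarrow0}\frac{\|\Psi_\delta-\Psi\|_S}{\delta}\le CJ .
\]
\item[(b)] If $K$ has mean $\delta$, every $K$-filtered dynamics satisfies $\|\tP-\Psi\|_S\le C\sqrt\delta$. Such a dynamics exists whenever $K$ has no atom. For some admissible data, the order $\sqrt\delta$ is attained by exponential laws $K$.
\item[(c)] Suppose that the physical solution is nondegenerate on $[0,S]$. Let $\tP_\delta$ be any filtered dynamics for the exponential law of mean $\delta$. Then $\delta^{-2/3}\|\tP_\delta-\Psi\|_S$ stays between two positive constants as $\delta\downarrow0$. For each $\sigma\in(S_1,U_1)$,
\[
\tP_\delta(\sigma)-\Psi(\sigma)\sim\Omega\,\big(2\delta^2/g'(S_1)\big)^{1/3},
\]
where $-\Omega=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.
\end{itemize}
\end{theorem}

Part (a) gives the exact order in \cite[Theorem 1.6]{PT}: the error is $O(\delta)$, and it is $o(\delta)$ precisely when there is no full blowup. The last formula is the delay of the first synchronous event caused by fast synapses. To our knowledge, Theorems~\ref{th:defect} and~\ref{th:rates} are new even under the hypotheses of \cite{PT}.

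\begin{remark}
We comment on the scope of these results.
\begin{enumerate}
\item The drifts may have either sign, and leaky neurons are included. A firing history $f_0$ as in \cite{PT} corresponds to $R_0(t)=\int_{s\le0}(P(t-s)-P(-s))f_0(\dd s)$. The local Lipschitz continuity of this function is also used in \cite[Section 3.4]{PT}.
\item For constant $\lambda_1$, the condition $m>1$ reads $\lambda_1<\Lambda$. Dou and Zhou \cite{DZ} found the same threshold for their different notion of solution.
\item When $P(0)>0$, a neuron may spike several times in one blowup. We do not claim that the case $P(0)=1$ is the limit of short positive refractory periods.
\item We do not treat refractory laws with an atom at a positive time, the case $\lambda_2=0$, or the convergence of finite networks.
\end{enumerate}
\end{remark}

\subsection{Methodology and innovation}

The generator of the time-changed neuron depends on $\Psi'$, whereas the running supremum in \eqref{eq:fp} is stable only at the level of $\Psi$. We therefore bound the variation of $G[\Psi](\sigma)$ by that of $\Psi$, in a norm that gives little weight to the recent past.

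To remove the derivative, we add a corrector to the backward first-passage probability. This is a perturbed test function in the sense of \cite{Eva}. In the whole space, estimates of parabolic equations in terms of the uniform distance between their clocks are due to Gy\"ongy and Krylov \cite{GK}. The new difficulty is the corner formed by the threshold and the terminal time, where the corrector is singular. The singularity is mild enough because $L^\nu$ and $L^\lambda$ have the same second-order coefficient at zero, and we dominate it by an explicit supersolution.

That supersolution is in turn bounded by a power of the first-passage probability. The resulting estimate is uniform wherever $G(\sigma)\le2\sigma$, and these are the only clock values at which the fixed-point problem needs it. This is why no condition on $p_0$ appears.

The time change, the renewal equation, the fixed-point problem and the excess function come from \cite{TW,PT}. A similar excess variable appears for $\lambda_2=0$ in \cite{DPSZ,DTXZ}. The exponent $2/3$ and the Airy constant are classical for the slow passage of a differential equation through a fold \cite{MR,KS}. Our contribution to part (c) is the reduction of the mean-field dynamics to that problem.

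\subsection{Structure of the manuscript}

Section~\ref{sec:back} collects the properties of the time-changed neuron. Section~\ref{sec:phys} proves Theorem~\ref{th:wp}. Section~\ref{sec:reg} proves Theorems~\ref{th:defect} and~\ref{th:rates}, apart from an example given in Section~\ref{sec:comp}. Section~\ref{sec:proofs} proves the first-passage estimate on which everything rests.

\section{Background on the time-changed dynamics}\label{sec:back}

This section treats $\Psi\in\I$ as given. Section~\ref{sec:fpt} states the first-passage estimate, and Section~\ref{sec:ren} derives the renewal equation. From now on, $S>0$ is fixed. The letters $c,C$ denote positive constants with the dependence stated in Theorem~\ref{th:defect}, unless we say otherwise.

\subsection{First-passage probabilities}\label{sec:fpt}

Write $L_s=\frac12v(s,x)\partial_x^2-\mu(s,x)\partial_x$. The functions $v$ and $\mu$ are convex combinations of those in (H1), and $v(s,0)=1$. Extend them to $x<0$ by their values at zero. The equation
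\begin{equation}\label{eq:sde}
\dd Y_s=-\mu(s,Y_s)\,\dd s+\sqrt{v(s,Y_s)}\,\dd B_s,\qquad Y_r=x,
\end{equation}
has a unique strong solution, since its coefficients are uniformly Lipschitz in space. Let $H[\Psi](\sigma,r,x)$ be the probability that $Y$ hits zero during $[r,\sigma]$.

For two time changes $\Psi_a,\Psi_b\in\I$, we index the associated objects by $a$ and $b$, and we set
\[
\Delta=\Psi_a-\Psi_b,\qquad N(\sigma)=\sup_{0\le s\le\sigma}(\sigma-s)^{1/10}|\Delta(s)| .
\]
The function $N$ is nondecreasing, and $N(\sigma)\le C\|\Delta\|_\sigma$ on $[0,S]$.

\begin{proposition}\label{prop:H}
For $0\le r<\sigma\le S$ and $x>0$,
\begin{equation}\label{eq:H}
|H_a(\sigma,r,x)-H_b(\sigma,r,x)|\le CN(\sigma)\Big(1+\frac{H_a(\sigma,r,x)}{\sigma-r}\Big)^{3/5}.
\end{equation}
For every $\Psi\in\I$, the function $H(\cdot,r,x)$ is continuous, and $H(\sigma,\cdot,\Lambda)$ is $C$-Lipschitz on $[0,\sigma]$.
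\end{proposition}

The proof is in Section~\ref{sec:proofs}. Since $H(\sigma,\sigma,\Lambda)=0$, the proposition implies
\begin{equation}\label{eq:HL}
H(\sigma,r,\Lambda)\le C(\sigma-r),\qquad|H_a(\sigma,r,\Lambda)-H_b(\sigma,r,\Lambda)|\le CN(\sigma).
\end{equation}

\subsection{The renewal equation}\label{sec:ren}

Let $R(\sigma)$ be the expected number of resets in $[0,\sigma]$.

\begin{lemma}\label{lem:ren}
For every $\Psi\in\I$, the functions $G$ and $R$ are continuous, vanish at zero, and are bounded by $C$ on $[0,S]$. They satisfy
\begin{align}
G(\sigma)&=\int H(\sigma,0,x)\,p_0(\dd x)+\int_0^\sigma H(\sigma,r,\Lambda)\,\dd R(r),\label{eq:G}\\
R(\sigma)&=R_0(\Psi(\sigma))+\int_0^\sigma P\big(\Psi(\sigma)-\Psi(\tau)\big)\,\dd G(\tau).\label{eq:R}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:HL}, $H(\sigma,r,\Lambda)\le1/2$ when $\sigma-r\le c$. The number of spikes in an interval of length $c$ is thus dominated by a geometric variable of mean $2$. Hence $G\le C$ and $R\le1+G\le C$.

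Each spike ends either the initial active period or the active period that follows a reset, which gives \eqref{eq:G}. A spike at $\tau\le\sigma$ is followed by a reset before or at $\sigma$ exactly when $\xi\le\Psi(\sigma)-\Psi(\tau)$, which gives \eqref{eq:R}. By Proposition~\ref{prop:H}, the law of each spike time has no finite atom. So $G$ is continuous with $G(0)=0$, and \eqref{eq:R} gives the same for $R$.
\end{proof}

By It\^o's formula, the law $q(\sigma,\cdot)$ of the active neuron solves $\partial_\sigma q=L_\sigma^*q+R'\delta_\Lambda$ in the sense of distributions, with absorption at zero. For constant coefficients, this is the time-changed problem of \cite{PT}, and \eqref{eq:G} is the equation that defines $G[\Psi]$ in \cite[Proposition 3.3]{PT}. As in that paper, the physical solution in original time is $p(t,\cdot)=q(\Phi(t),\cdot)$ for $t<T^*$, where $\Phi$ is the right-continuous inverse of the solution of \eqref{eq:fp}.

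\section{Physical solutions via time change}\label{sec:phys}

This section proves Theorem~\ref{th:wp}. Section~\ref{sec:stab} transfers Proposition~\ref{prop:H} to the cumulative rate. Section~\ref{sec:eu} solves the physical and buffered problems together, and Section~\ref{sec:life} determines the lifespan.

\subsection{Stability of the cumulative rate}\label{sec:stab}

\begin{proposition}\label{prop:G}
For $\Psi_a,\Psi_b\in\I$ and $0<\sigma\le S$,
\begin{equation}\label{eq:Gstab}
|G_a(\sigma)-G_b(\sigma)|\le CN(\sigma)\big(1+G_a(\sigma)/\sigma\big)^{3/5}.
\end{equation}
In particular,
\begin{gather}
|G_a(\sigma)-G_b(\sigma)|\le CN(\sigma)\quad\text{if }\ G_a(\sigma)\wedge G_b(\sigma)\le2\sigma,\label{eq:Glip}\\
\|G_a-G_b\|_S\le C\|\Delta\|_S^{1/2}.\label{eq:Ghol}
\end{gather}
\end{proposition}

\begin{proof}
Set $\Gamma=|G_a-G_b|$. The function $\tau\mapsto P(\Psi_b(r)-\Psi_b(\tau))$ is $C$-Lipschitz on $[0,r]$. Subtracting the two versions of \eqref{eq:R} and integrating by parts gives
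\begin{align*}
|R_a(r)-R_b(r)|&\le C\|\Delta\|_r+\Big|\int_0^rP\big(\Psi_b(r)-\Psi_b(\tau)\big)\,\dd(G_a-G_b)(\tau)\Big|\\
&\le C\|\Delta\|_r+\Gamma(r)+C\int_0^r\Gamma .
\end{align*}
For $r<\sigma$ we have $\|\Delta\|_r\le(\sigma-r)^{-1/10}N(\sigma)$. Therefore
\[
\int_0^\sigma|R_a-R_b|\le CN(\sigma)+C\int_0^\sigma\Gamma .
\]
By \eqref{eq:G}, the difference $G_a(\sigma)-G_b(\sigma)$ equals
\[
\int(H_a-H_b)(\sigma,0,x)\,p_0(\dd x)+\int_0^\sigma(H_a-H_b)(\sigma,r,\Lambda)\,\dd R_a(r)+\int_0^\sigma H_b(\sigma,r,\Lambda)\,\dd(R_a-R_b)(r).
\]
We bound the first term by \eqref{eq:H}, Jensen's inequality, and $\int H_a(\sigma,0,x)\,p_0(\dd x)\le G_a(\sigma)$. The second is at most $CN(\sigma)$ in absolute value, by \eqref{eq:HL}. We integrate the third by parts. Its boundary terms vanish, so it is at most $C\int_0^\sigma|R_a-R_b|$ in absolute value. Altogether,
\begin{equation}\label{eq:volt}
\Gamma(\sigma)\le CN(\sigma)\big(1+G_a(\sigma)/\sigma\big)^{3/5}+C\int_0^\sigma\Gamma .
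\end{equation}
In particular, $\Gamma(r)\le CN(\sigma)r^{-3/5}+C\int_0^r\Gamma$ for $0<r\le\sigma$. As $r^{-3/5}$ is integrable, Gr\"onwall's inequality yields $\int_0^\sigma\Gamma\le CN(\sigma)$. Inserting this in \eqref{eq:volt} proves \eqref{eq:Gstab}.

Inequality \eqref{eq:Glip} follows by symmetry in $a$ and $b$. Since $|\Delta(s)|\le s$, we have $N(\sigma)\le\sigma^{3/5}\|\Delta\|_S^{1/2}$, and \eqref{eq:Ghol} follows.
\end{proof}

\begin{lemma}\label{lem:gron}
If $|\Delta(\sigma)|\le\eta+C_0N(\sigma)$ on $[0,S]$, then $\|\Delta\|_S\le2e^{kS}\eta$, where $k=(2C_0)^{10}$.
\end{lemma}

\begin{proof}
Let $M=\sup_{\sigma\le S}e^{-k\sigma}|\Delta(\sigma)|$. Since $h^{1/10}e^{-kh}\le k^{-1/10}$ for $h\ge0$, we have $e^{-k\sigma}N(\sigma)\le k^{-1/10}M$. Hence $M\le\eta+M/2$.
\end{proof}

\subsection{Existence and uniqueness}\label{sec:eu}

Equation \eqref{eq:fp} is the case $\delta=0$ of \eqref{eq:buf}.

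\begin{proposition}\label{prop:eu}
For every $\delta\ge0$, equation \eqref{eq:buf} has a unique solution $\Psi_\delta\in\I$. Its excess function is nonnegative. Its slope is at least $\delta_2$, and equals $\delta_2$ on each interval where the excess is positive.
\end{proposition}

\begin{proof}
The restrictions of $\I$ to $[0,S]$ form a convex compact subset of $C([0,S])$, and $G[\Psi]$ on $[0,S]$ depends only on the restriction of $\Psi$. Since $G[\Psi]$ is continuous, nondecreasing and zero at zero, the supremum in \eqref{eq:buf} is nondecreasing, $(1-\delta_2)$-Lipschitz and zero at zero. The right-hand side of \eqref{eq:buf} thus maps this compact set into itself. It is continuous by \eqref{eq:Ghol}, so Schauder's theorem gives a solution on $[0,S]$.

Let $\Psi_a,\Psi_b$ be two solutions, and let $\tau\le\sigma$ attain the supremum for $\Psi_a(\sigma)$. This supremum is nonnegative, so $G_a(\tau)\le\tau$. By \eqref{eq:Glip},
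\[
\Delta(\sigma)\le G_b(\tau)-G_a(\tau)\le CN(\tau)\le CN(\sigma).
\]
By symmetry $|\Delta|\le CN$, and Lemma~\ref{lem:gron} gives $\Delta=0$. As $S$ is arbitrary, the solutions fit together into a unique solution on $[0,\infty)$.

Finally, $D[\Psi_\delta](\sigma)$ is the supremum in \eqref{eq:buf} minus the value of its argument at $\tau=\sigma$. It is nonnegative, and the supremum is locally constant where it is positive.
\end{proof}

\subsection{Eternal blowups}\label{sec:life}

\begin{proof}[Proof of Theorem~\ref{th:wp}]
Only the statements about $T^*$ remain. Since $D[\Psi]\ge0$,
\begin{equation}\label{eq:low}
G(\sigma)\ge\sigma-\Psi(\sigma).
\end{equation}

$(i)$ Suppose that $P(0)<1$. The renewal function $V=\sum_{n\ge0}P^{*n}$ is then finite on $[0,\infty)$. A neuron with $n+1$ spikes in $[0,\sigma]$ has completed $n$ refractory periods of total duration at most $\Psi(\sigma)$. Hence $G(\sigma)\le V(\Psi(\sigma))$, and \eqref{eq:low} forces $T^*=\infty$.

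$(ii)$ Suppose that $P(0)=1$, $m>1$ and $T^*<\infty$. Let $\zeta$ be the passage time from $\Lambda$ to zero under $L^\lambda$. Choose $S$ and $m'$ with $\E[\zeta\wedge S]>m'>1$. An active period that starts from $\Lambda$ at clock $r$ has a duration with distribution function $H[\Psi(r+\cdot)-\Psi(r)](\cdot,0,\Lambda)$. By \eqref{eq:HL}, this function differs on $[0,S]$ from $H[0](\cdot,0,\Lambda)$, the distribution function of $\zeta$, by at most $C(T^*-\Psi(r))$. So for $r$ larger than some $r_0$, the duration truncated at $S$ has mean at least $m'$.

Let $\tau_1<\tau_2<\cdots$ be the spike times after $r_0$. Then
\[
\sum_{i:\,\tau_i\le\sigma}\big((\tau_{i+1}-\tau_i)\wedge S\big)\le\sigma+S .
\]
Conditioning each term on the past at $\tau_i$ gives $m'(G(\sigma)-G(r_0))\le\sigma+S$. This contradicts \eqref{eq:low} for large $\sigma$.

$(iii)$ Suppose that $P(0)=1$ and $m\le1$. With $Y$ the $L^\lambda$-diffusion started from $\Lambda$, take $R_0=0$ and
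\begin{equation}\label{eq:stat}
p_0(\dd x)=\frac1m\,\E\int_0^\zeta\mathbf 1_{\{Y_s\in\dd x\}}\,\dd s .
\end{equation}
For $\Psi=0$, the first spike time exceeds $s$ with probability $\E[(\zeta-s)_+]/m$. The spikes therefore form a stationary renewal process, and $G[0](\sigma)=\sigma/m\ge\sigma$. Hence $\Psi=0$ solves \eqref{eq:fp}.
\end{proof}

\section{Validation of regularized dynamics via their defect}\label{sec:reg}

Section~\ref{sec:two} proves Theorem~\ref{th:defect}. Sections~\ref{sec:buf}, \ref{sec:filt} and~\ref{sec:exp} deduce the three parts of Theorem~\ref{th:rates}. Throughout, $\Psi,G,D$ refer to the physical solution. For $\tP\in\I$, we write $\tG=G[\tP]$, $\tD=D[\tP]$, $\Delta=\tP-\Psi$ and $d=\|\Delta\|_S$. Note that
\begin{equation}\label{eq:DD}
\tD-D=\tG-G+\Delta .
\end{equation}

\subsection{The two-sided estimate}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{th:defect}]
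Let $\eta$ satisfy (D1) and (D2), and let $\sigma\le S$.

$(i)$ Choose $\tau\le\sigma$ with $\Psi(\sigma)=\tau-G(\tau)$, so that $G(\tau)\le\tau$. By (D1), $\tP(\sigma)\ge\tP(\tau)\ge\tau-\tG(\tau)-\eta$. Then \eqref{eq:Glip} gives
\[
-\Delta(\sigma)\le\eta+\tG(\tau)-G(\tau)\le\eta+CN(\sigma).
\]

$(ii)$ Let now $\tau$ be the last point of $[0,\sigma]$ with $\tD(\tau)\le\eta$. It exists because $\tD$ is continuous and $\tD(0)=0$. By (D2), $\tP(\sigma)\le\tP(\tau)+\eta$. If $\tau\le\eta$, then $\Delta(\sigma)\le2\eta$. Otherwise $\tG(\tau)\le\tau+\eta\le2\tau$. We have $\tP(\tau)\le\eta+\tau-\tG(\tau)$ and $\Psi(\sigma)\ge\tau-G(\tau)$, so \eqref{eq:Glip} gives
\[
\Delta(\sigma)\le2\eta+G(\tau)-\tG(\tau)\le2\eta+CN(\sigma).
\]
By $(i)$, $(ii)$ and Lemma~\ref{lem:gron}, $d\le C\eta$. This is the upper bound.

$(iii)$ If $\tD(\sigma)\le0$ or $D(\sigma)=0$, then $\tG(\sigma)\wedge G(\sigma)\le\sigma$. At such points, \eqref{eq:Glip} and \eqref{eq:DD} give $|\tD(\sigma)-D(\sigma)|\le Cd$, where we may take $C\ge2$. Since $D\ge0$, it follows that $\tD\ge-Cd$ on $[0,S]$. It also follows that $D>0$ on any interval where $\tD>Cd$. On that interval $\Psi$ is constant, so $\tP$ increases by at most $2d$. Hence $\Def_S(\tP)\le Cd$.
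\end{proof}

\subsection{The buffer mechanism}\label{sec:buf}

\begin{proof}[Proof of Theorem~\ref{th:rates}(a)]
Existence and uniqueness are in Proposition~\ref{prop:eu}. On an interval of length $J$ where $\Psi$ is constant, $\Psi_\delta$ increases by at least $\delta_2J$. This gives the lower bound.

Let $J_\delta\le S$ be the largest length of an interval of $[0,S]$ on which $D[\Psi_\delta]>0$. By Proposition~\ref{prop:eu}, $\Def_S(\Psi_\delta)\le\delta_2J_\delta$. Theorem~\ref{th:defect} then gives $\|\Psi_\delta-\Psi\|_S\le C\delta J_\delta$. On an interval realizing $J_\delta$, the function $\Psi$ therefore increases by $O(\delta)$. Any limit of such intervals is an interval on which $\Psi$ is constant, so $\limsup_{\delta\downarrow0}J_\delta\le J$.
\end{proof}

\subsection{Synaptic filters}\label{sec:filt}

\begin{proof}[Proof of Theorem~\ref{th:rates}(b)]
Let $C_0$ be the bound on the cumulative rates given by Lemma~\ref{lem:ren}, and let $T=\tP(S)$. The excess in original time is $F-\tF=\tD\circ\tP^{-1}$. It is nonnegative because $F$ is nonnegative and nondecreasing. By Fubini's theorem,
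\[
\int_0^T(F-\tF)\,\dd t=\int\Big(\int_{(T-s)_+}^TF(t)\,\dd t\Big)K(\dd s)\le C_0\delta .
\]
An interval of original time on which the excess exceeds $\eta$ thus has length at most $C_0\delta/\eta$. Hence $\Def_S(\tP)\le\sqrt{C_0\delta}$, and Theorem~\ref{th:defect} gives the rate.

Suppose that $K$ has no atom, and let $\omega$ be the modulus of continuity of its distribution function. Consider the convex compact set of nondecreasing functions $\tF$ on $[0,S]$ that vanish at zero and have modulus $C_0\omega$. For such $\tF$, let $\tP$ be the inverse of $t+\tF(t)$, and set $F(t)=G[\tP](S\wedge(t+\tF(t)))$. The function
\[
t\mapsto\int_{(0,t]}F(t-s)\,K(\dd s)=\int_0^tK((0,t-s])\,\dd F(s)
\]
belongs to the same set. It depends continuously on $\tF$, by \eqref{eq:Ghol} and the continuity of $G[\tP]$. Schauder's theorem gives a filtered dynamics. The example attaining the order $\sqrt\delta$ is in Section~\ref{sec:ex}.
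\end{proof}

For the exponential law of mean $\delta$, the filter equation reads $\delta\tF'=F-\tF$. Equivalently,
\begin{equation}\label{eq:ode}
\tP'=\frac{\delta}{\delta+\tD}.
\end{equation}

\subsection{Exponential filters and nondegenerate blowups}\label{sec:exp}

\begin{proof}[Proof of Theorem~\ref{th:rates}(c)]
Here constants may also depend on the physical solution, and $\tP=\tP_\delta$. We have $\Psi'=1-g$ outside the blowup intervals and $D'=g-1$ inside them. By Definition~\ref{def:nd}, it follows that $g(S_k)=1$ and
\begin{equation}\label{eq:nd}
\begin{aligned}
\Psi'(\sigma)&\ge c\min_k|\sigma-S_k|&&\text{outside }\textstyle\bigcup_k[S_k,U_k],\\
D(\sigma)&\asymp(\sigma-S_k)^2(U_k-\sigma)&&\text{on }(S_k,U_k).
\end{aligned}
\end{equation}
Since $G(\sigma)\le C\sigma$, inequality \eqref{eq:Gstab} and identity \eqref{eq:DD} give
\begin{equation}\label{eq:close}
|\tG-G|\le CN,\qquad|\tD-D|\le Cd\qquad\text{on }[0,S].
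\end{equation}
We have $d>0$ because $\tP$ has no flat section, and $d\to0$ by part (b).

$(i)$ \emph{Lower bound.} On $[S_1,S_1+\sqrt{d+\delta}\,]$, the function $\Psi$ is constant and $\delta+\tD\le C(d+\delta)$. Integrating \eqref{eq:ode} over this interval gives $2d\ge c\delta/\sqrt{d+\delta}$. Hence $d\ge c\delta^{2/3}$ for small $\delta$.

$(ii)$ \emph{Upper bound.} By Theorem~\ref{th:defect}, there is $c>0$ such that $\eta=cd$ is smaller than $\Def_S(\tP)$. As $\tD\ge0$, condition (D2) fails for this $\eta$. So there is an interval $I$ on which $\tD>\eta$ and over which $\tP$ increases by exactly $\eta$. Over $I$, the function $\Psi$ increases by at most $Cd$. By \eqref{eq:nd}, the part of $I$ outside the blowup intervals has measure at most $C\sqrt d$. On $I$, we also have $\tD\ge\max(\eta,D-Cd)\ge c(d+D)$. Using \eqref{eq:ode} and then \eqref{eq:nd},
\[
\eta=\int_I\tP'\le C\delta\int_I\frac{\dd\sigma}{d+D(\sigma)}\le\frac{C\delta}{\sqrt d}.
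\]
Hence $d\le C\delta^{2/3}$.

We also apply this argument on the horizon $S_1-h$, for a fixed $h\in(0,S_1)$. There $\Psi'$ is bounded below, so the length of $I$ is at most $C_h\|\Delta\|_{S_1-h}$. We obtain
\begin{equation}\label{eq:before}
\|\Delta\|_{S_1-h}\le C_h\delta .
\end{equation}

$(iii)$ \emph{Rescaling.} Set $\beta=(2\delta^2/g'(S_1))^{1/3}$ and $\alpha=\beta^2/\delta$, so that $g'(S_1)\alpha^2/2=\beta$. Define
\[
\theta_\delta(y)=\big(\tP(S_1+\alpha y)-\Psi(S_1)\big)/\beta .
\]
For bounded $y$ and small $\delta$, step $(ii)$ and \eqref{eq:before} give $N(S_1+\alpha y)\le C_h\delta+Ch^{1/10}\beta$. Since $h$ is arbitrary, \eqref{eq:close} shows that $\tG-G=o(\beta)$ at $S_1+\alpha y$. As $D(S_1)=0$,
\[
\tD(S_1+\alpha y)=\beta\theta_\delta(y)+\int_{S_1}^{S_1+\alpha y}(g-1)+o(\beta)=\beta\big(\theta_\delta(y)+y^2+o(1)\big).
\]
By \eqref{eq:ode}, the inverse $y_\delta$ of $\theta_\delta$ thus satisfies
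\[
y_\delta'(\theta)=\theta+y_\delta(\theta)^2+o(1),
\]
uniformly as long as $y_\delta$ stays bounded. Moreover, $(\Psi(S_1+\alpha y)-\Psi(S_1))/\beta\to-(y\wedge0)^2$. By step $(ii)$,
\begin{equation}\label{eq:apriori}
\limsup_{\delta\downarrow0}\big|\theta_\delta(y)+(y\wedge0)^2\big|\le C\qquad\text{for all }y\in\mathbb R .
\end{equation}

$(iv)$ \emph{Identification of the limit.} Take a subsequence along which $\theta_\delta(0)$ converges to some $\theta_0$. Let $y$ be the maximal solution of $y'=\theta+y^2$ with $y(\theta_0)=0$, defined on $(\theta_-,\theta_+)$. By continuous dependence, $y_\delta\to y$ locally uniformly on this interval. In particular, $y$ is nondecreasing. If $\theta_-$ were finite, $y$ would tend to $-\infty$ there. We would then have $\liminf\theta_\delta(-\ell)\ge\theta_-$ for all $\ell>0$, contradicting \eqref{eq:apriori}. So $\theta_-=-\infty$.

Write $y=-w'/w$, with $w>0$ and $w''=-\theta w$ on $(-\infty,\theta_+)$. Since $y\le0$ on $(-\infty,\theta_0]$, the function $w$ is bounded there. It is therefore a multiple of $\mathrm{Ai}(-\theta)$, and $\theta_+=\Omega$. The limit $y$ does not depend on the subsequence. Being analytic and nonconstant, it is strictly increasing. Thus
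\[
\lim_{\ell\to\infty}\lim_{\delta\downarrow0}\theta_\delta(\ell)=\Omega .
\]

Finally, fix $\sigma\in(S_1,U_1)$. For large $\ell$, \eqref{eq:nd} and \eqref{eq:close} give $\tD(s)\ge c(s-S_1)^2$ on $[S_1+\alpha\ell,\sigma]$. By \eqref{eq:ode}, $\tP$ increases over this interval by at most $C\delta/(\alpha\ell)$, which is $O(\beta/\ell)$. As $\Psi(\sigma)=\Psi(S_1)$, we conclude that $\Delta(\sigma)/\beta\to\Omega$.
\end{proof}

\section{Complementary results}\label{sec:comp}

Section~\ref{sec:ex} shows that the exponents $1/2$ and $2/3$ both occur. Section~\ref{sec:cond} checks that conductance-based neurons fall under (H1).

\subsection{Examples attaining the rates}\label{sec:ex}

In both examples, $\nu_2=\lambda_2=1$ and $\nu_1=\lambda_1=\mu$ for a constant $\mu>0$. Then $L_\sigma$ does not depend on the time change.

First take $\mu=\Lambda$, so that $m=1$. Take $P(0)=1$, $R_0=0$ and $p_0$ as in \eqref{eq:stat}. Then $G[\tP](\sigma)=\sigma$ for every $\tP$. Hence $\Psi=0$ and $\tD=\tP$, and \eqref{eq:ode} gives
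\[
\|\tP-\Psi\|_S=\sqrt{\delta^2+2\delta S}-\delta\sim\sqrt{2\delta S}.
\]
This completes the proof of Theorem~\ref{th:rates}(b).

Next take $S=2$, $R_0=0$, a point mass $p_0$ at $x$, and a smooth refractory density supported in $[3,4]$. These data satisfy the hypotheses of \cite{PT}. No reset occurs on $[0,2]$, so
\[
g(\sigma)=\frac{x}{\sqrt{2\pi\sigma^3}}\,e^{-(x-\mu\sigma)^2/(2\sigma)} .
\]
The derivative of $g$ vanishes only at its mode, and $g(x^2)>1$ for small $x$. So $g$ crosses the level $1$ twice, the first time at some $S_1<x^2<1$ with $g'(S_1)>0$. The function $\sigma-G(\sigma)$ regains its value at $S_1$ at a point $U_1<S_1+1$, which lies beyond the second crossing. The physical solution is therefore nondegenerate on $[0,2]$, with $n=1$.

\subsection{Conductance-based neurons}\label{sec:cond}

In the diffusion approximation of conductance-based input \cite{Ric}, the drifts are affine. The variances have the form $c_1(x+E)^2+c_2(x-E')^2$, with $c_1,E>0$ and $c_2\ge0$. The change of variable $y=\log(1+x/E)$ turns $L^\nu$ into an operator with coefficients
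\[
\frac{\nu_2}{(x+E)^2}\qquad\text{and}\qquad\frac{\nu_1}{x+E}+\frac{\nu_2}{2(x+E)^2}
\]
in place of $\nu_2$ and $\nu_1$, and likewise for $L^\lambda$. These are polynomials in $e^{-y}$, and the first is at least $c_1$. So (H1) holds in the variable $y$.

\section{Proofs}\label{sec:proofs}

This section proves Proposition~\ref{prop:H}, using none of the results above. Until the last step, time changes are assumed smooth. The constants do not depend on this smoothness.

Fix $\sigma\in(0,S]$. For $0<h\le\sigma$, set
\[
u(h,x)=H(\sigma,\sigma-h,x),\qquad z=x/\sqrt h,\qquad L=L_{\sigma-h}.
\]
By classical parabolic theory \cite{LSU}, $u$ is smooth on $(0,\sigma]\times[0,\infty)$, with $\partial_hu=Lu$ and $u(h,0)=1$. Choose $x_1\in(0,1]$ such that $\nu_2$ and $\lambda_2$, and hence $v$, lie in $[0.98,1.02]$ on $[0,x_1]$. The constant $x_0\le\Lambda\wedge(x_1/4)$ is fixed in Lemma~\ref{lem:bar}.

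\subsection{The supersolution}

Set $\kappa=9/20$ and
\[
\Theta(h,x)=h^{-3/5}\big(\tfrac1{60}+\sqrt z\big)e^{-\kappa z^2},\qquad W(h,x)=h^{-8/5}\big(1+z^{-3/2}\big)e^{-\kappa z^2}.
\]

\begin{lemma}\label{lem:bar}
We have $(\partial_h-L)\Theta\ge cW-C$ on $(0,\sigma]\times(0,\infty)$.
\end{lemma}

\begin{proof}
For $\Theta_j=h^{-3/5}z^je^{-\kappa z^2}$, a direct computation gives
\[
\Big(\partial_h-\frac v2\partial_x^2\Big)\Theta_j=\frac{\Theta_j}{h}\Big[\frac{vj(1-j)}{2z^2}+v\kappa(2j+1)-\frac35-\frac j2+\kappa(1-2v\kappa)z^2\Big].
\]
Let $x\le x_1$. The bracket is at least $(z^{-2}+z^2)/30$ for $j=1/2$, and at least $-1$ for $j=0$. Since $z^{-3/2}+z^{5/2}\ge1$,
\[
\Big(\partial_h-\frac v2\partial_x^2\Big)\Theta\ge\frac1{60}\,h^{-8/5}\big(z^{-3/2}+z^{5/2}\big)e^{-\kappa z^2}.
\]
Using $\sqrt h=x/z$, we also have $|\mu\,\partial_x\Theta|\le Cx\,h^{-8/5}(z^{-3/2}+z^{1/2})e^{-\kappa z^2}$. We fix $x_0$ so small that, for $x\le x_0$, this is at most half of the preceding lower bound. This proves the lemma for $x\le x_0$. For $x\ge x_0$, the Gaussian factor makes both $W$ and $(\partial_h-L)\Theta$ bounded.
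\end{proof}

\subsection{First-passage bounds}

\begin{lemma}\label{lem:size}
For all $x>0$,
\[
u\le Ce^{-cz^2},\qquad e^{-2z^2/3}\le C(u+h),\qquad1-u\le Cz .
\]
For $x\le2x_0$, we also have $u\le Ce^{-0.49z^2}$.
\end{lemma}

\begin{proof}
Let $Y$ solve \eqref{eq:sde} with $r=\sigma-h$, and let $M$ be its martingale part. Recall that a continuous local martingale moves by $\ell$ before its bracket exceeds $b$ with probability at most $2e^{-\ell^2/(2b)}$.

$(i)$ Choose $k$ with $|\mu|\le k(1+x)$. Until $Y$ hits zero, $e^{k(s-r)}(1+Y_s)$ has nonnegative drift, and its bracket up to $\sigma$ is at most $Ch$. A hit forces its martingale part to fall by $x-Ch$. This gives $u\le Ce^{-cz^2}$.

If $x\le2x_0$, a hit requires $Y$ to leave $(0,2x)\subset[0,x_1]$, where $\mu$ is bounded and $v\le1.02$. So
\[
u\le2\exp\Big(-\frac{(x-Ch)_+^2}{2.04\,h}\Big)\le Ce^{-0.49z^2}.
\]

$(ii)$ For $x\ge x_0$, we have $e^{-2z^2/3}\le Ch$. Let $x\le x_0$, and write $M=\bar B_{\langle M\rangle}$ for a Brownian motion $\bar B$. If $Y$ stays in $(0,x_1)$ until $\sigma$, then $\bar B>-x-Ch$ on $[0,0.98h]$. By the reflection principle, $Y$ therefore leaves $(0,x_1)$ by time $\sigma$ with probability at least $ce^{-2z^2/3}$. It does so through $x_1$ with probability at most $Ce^{-c/h}\le Ch$. Hence $u\ge ce^{-2z^2/3}-Ch$.

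$(iii)$ Let $\ell=c\sqrt h$ and $\varphi(y)=y(2\ell-y)/\ell^2$. For small $c$, we have $L_s\varphi\le-1/h$ on $[0,\ell]$. We may assume that $x<\ell$. Let $T$ be the minimum of $\sigma$ and the exit time from $(0,\ell)$. It\^o's formula gives
\[
\E\big[\varphi(Y_T)+(T-r)/h\big]\le\varphi(x)\le2x/\ell .
\]
The random variable on the left is nonnegative, and it is at least $1$ if $Y$ does not hit zero by time $\sigma$. Hence $1-u\le Cz$.
\end{proof}

\begin{lemma}\label{lem:der}
For $1\le k\le4$,
\begin{align*}
|\partial_x^ku|&\le Ch^{-k/2}\big(1+z^{3/2-k}\big)e^{-0.48z^2}&&\text{if }0<x\le x_0,\\
u+(1+x)^2|\partial_x^ku|&\le Ch&&\text{if }x\ge x_0 .
\end{align*}
\end{lemma}

\begin{proof}
We use an interior estimate that requires no regularity in time. Let $w$ be a smooth solution of
\[
\partial_hw=b_2\partial_x^2w+b_1\partial_xw+b_0w+\gamma b_*
\]
on $(-1,0]\times(-1,1)$. Here $b_2\ge c$, $\gamma$ is a number, and the $b$'s are bounded together with each of their $x$-derivatives. Then
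\begin{equation}\label{eq:int}
|\partial_x^kw(0,0)|\le C_k\big(\sup|w|+|\gamma|\big).
\end{equation}
To see this, differentiate the equation $j$ times in $x$, multiply by $\chi^2\partial_x^jw$ for a cutoff $\chi$, and integrate by parts in $x$. This gives
\[
\sup_h\int\chi^2(\partial_x^jw)^2+\iint\chi^2(\partial_x^{j+1}w)^2\le C\gamma^2+C\sum_{i\le j}\iint_{\operatorname{supp}\chi}(\partial_x^iw)^2 .
\]
Induction on $j$ with nested cutoffs, followed by the Sobolev inequality in $x$, yields \eqref{eq:int}.

We apply \eqref{eq:int} after rescaling cylinders $Q_\rho=(h-\rho^2,h]\times(x-\rho,x+\rho)$. The rescaled coefficients satisfy the required bounds as long as $\rho(1+x)\le C$.

$(i)$ For $x\ge x_0$, take $\rho=c\sqrt h/(1+x)$ with $c$ small. By Lemma~\ref{lem:size}, $|\partial_x^ku|\le C\rho^{-k}e^{-cx^2/h}$ for $0\le k\le4$. This gives the second bound.

$(ii)$ For $x\le x_0$ and $z\ge1$, take $\rho=\sqrt h/100$. Since $0.49\cdot0.99^2>0.48$, Lemma~\ref{lem:size} gives $\sup_{Q_\rho}u\le Ce^{-0.48z^2}$. The first bound follows in this range.

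$(iii)$ For any $(h,x)$ with $z\le4$, apply \eqref{eq:int} to $1-u$ with $\rho=x/8$. As $1-u\le Cz$ on $Q_\rho$,
\[
|\partial_xu|+x|\partial_x^2u|\le Ch^{-1/2}.
\]
This settles the case $k=1$. Because $|v-1|\le Cx$, it also gives $|\partial_hu-\frac12\partial_x^2u|\le Ch^{-1/2}$ when $z\le4$.

For fixed $h$, consider $V(\theta,y)=1-u(\theta h,y\sqrt h)$ on $[1/4,1]\times[0,2]$. It vanishes at $y=0$. Its odd extension in $y$ is a bounded solution of the heat equation with a source bounded by $C$. By the interior estimate for that equation \cite{LSU}, $\partial_yV$ is H\"older continuous of order $1/2$ for the parabolic distance on $[1/2,1]\times[0,3/2]$, with norm at most $C$.

Now let $z\le1$, $\rho=x/2$ and $\gamma=\partial_xu(h,x)$. By the H\"older bound, $w=\partial_xu-\gamma$ satisfies $|w|\le Ch^{-1/2}z^{1/2}$ on $Q_\rho$. It solves
\[
\partial_hw=\tfrac12v\,\partial_x^2w+\big(\tfrac12\partial_xv-\mu\big)\partial_xw-(\partial_x\mu)w-\gamma\,\partial_x\mu .
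\]
For $2\le k\le4$, estimate \eqref{eq:int} gives
\[
|\partial_x^ku|\le C\rho^{1-k}\big(h^{-1/2}z^{1/2}+\rho^2|\gamma|\big)\le Ch^{-k/2}z^{3/2-k}.\qedhere
\]
\end{proof}

\subsection{Corrector argument}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
In the first three steps, $\Psi_a$ and $\Psi_b$ are smooth.

$(i)$ \emph{Pointwise bounds.} Set $A=L^\nu-L^\lambda$, so that $L_s=L^\lambda+\Psi'(s)A$. The coefficient of $\partial_x^2$ in $A$ is $O(x)$, so the coefficient of $\partial_x^4$ in $A^2$ is $O(x^2)$. The commutator $[L^\lambda,A]$ has order three. None of these operators has a term of order zero, and all their coefficients are $O((1+x)^2)$. For $x\le x_0$, we therefore have
\begin{gather*}
|Au|\le C\big(|\partial_xu|+x|\partial_x^2u|\big),\\
|[L^\lambda,A]u|+|A^2u|\le C\big(|\partial_xu|+|\partial_x^2u|+|\partial_x^3u|+x^2|\partial_x^4u|\big).
\end{gather*}
Since $\kappa<0.48$, Lemmas~\ref{lem:size} and~\ref{lem:der} give, for all $x>0$ and for both $u=u_a$ and $u=u_b$,
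\begin{equation}\label{eq:point}
\begin{gathered}
u\le Ch^{3/5}(\Theta+1),\qquad|Au|\le Ch^{1/10}(\Theta+1),\\
|[L^\lambda,A]u|+|A^2u|\le Ch^{1/10}(W+1).
\end{gathered}
\end{equation}
The first two bounds extend to $x=0$ by continuity.

$(ii)$ \emph{Bounds along the trajectory.} Let $Y$ solve \eqref{eq:sde} for $\Psi_a$, and let $\tau$ be its hitting time of zero. For $0<\varepsilon<\sigma-r$, set $T=\tau\wedge(\sigma-\varepsilon)$ and $\Theta_*=\Theta(\sigma-r,x)+1$. Apply It\^o's formula to $\Theta(\sigma-s,Y_s)$, stopped at $T$ and on leaving $(1/n,n)$. Lemma~\ref{lem:bar} and Fatou's lemma give
\begin{equation}\label{eq:traj}
\E\,\Theta(\sigma-T,Y_T)+\E\int_r^TW(\sigma-s,Y_s)\,\dd s\le C\Theta_* .
\end{equation}

$(iii)$ \emph{The corrector.} Define
\[
w(s,y)=u_b(\sigma-s,y)-\Delta(s)\,(Au_b)(\sigma-s,y).
\]
The generators for $\Psi_a$ and $\Psi_b$ satisfy $L^a_s=L^b_s+\Delta'(s)A$ and $[L^b_s,A]=[L^\lambda,A]$. Since $\partial_hu_b=L^bu_b$, the two terms $\Delta'Au_b$ cancel, and
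\[
(\partial_s+L_s^a)w=-\Delta(s)\big([L^\lambda,A]u_b+\Delta'(s)A^2u_b\big).
\]
As $|\Delta'|\le1$, the bounds \eqref{eq:point} show that
\[
|(\partial_s+L^a_s)w|\le CN(\sigma)(W+1),\qquad|w-u_b|\le CN(\sigma)(\Theta+1).
\]
The function $w$ is bounded and continuous on $[r,\sigma-\varepsilon]\times[0,\infty)$. It\^o's formula, with the same localization, and \eqref{eq:traj} thus yield
\begin{equation}\label{eq:key}
\big|\E\,u_b(\sigma-T,Y_T)-H_b(\sigma,r,x)\big|\le CN(\sigma)\Theta_* .
\end{equation}
For $i\in\{a,b\}$, we have
\[
\E\,u_i(\sigma-T,Y_T)=H_a(\sigma-\varepsilon,r,x)+\E\big[u_i(\varepsilon,Y_{\sigma-\varepsilon});\,\tau>\sigma-\varepsilon\big].
\]
The last term is at most $C\varepsilon^{3/5}\Theta_*$, by \eqref{eq:point} and \eqref{eq:traj}. For $i=a$, the left-hand side equals $H_a(\sigma,r,x)$ by the Markov property. Hence
\begin{equation}\label{eq:equi}
0\le H_a(\sigma,r,x)-H_a(\sigma-\varepsilon,r,x)\le C\varepsilon^{3/5}\Theta_*\le C\Big(\frac{\varepsilon}{\sigma-r}\Big)^{3/5}.
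\end{equation}
For $i=b$, the left-hand side therefore tends to $H_a(\sigma,r,x)$ as $\varepsilon\downarrow0$. So \eqref{eq:key} becomes $|H_a-H_b|\le CN(\sigma)\Theta_*$. Finally, Lemma~\ref{lem:size} and $\kappa>2/5$ give
\[
\Theta\le Ch^{-3/5}\big(e^{-2z^2/3}\big)^{3/5}\le C(1+u_a/h)^{3/5}.
\]
This proves \eqref{eq:H}. Since $\Lambda\ge x_0$, Lemma~\ref{lem:der} gives $u(h,\Lambda)\le Ch$ and $|\partial_hu(h,\Lambda)|=|Lu(h,\Lambda)|\le C$. This proves the Lipschitz bound.

$(iv)$ \emph{General time changes.} Given $\Psi\in\I$, mollify $\Psi'$ to get smooth $\Psi_n\in\I$ with $\Psi_n'\to\Psi'$ in $L^2_{\mathrm{loc}}$. Then $\Psi_n\to\Psi$ locally uniformly. By the usual Gr\"onwall estimate, the solutions of \eqref{eq:sde} for $\Psi_n$ converge in probability, locally uniformly, to the solution $Y$ for $\Psi$. As $v$ is bounded below, $Y$ takes negative values immediately after its hitting time $\tau$. Therefore
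\[
\Pb[\tau<\sigma]\le\liminf_nH[\Psi_n](\sigma,r,x)\le\limsup_nH[\Psi_n](\sigma,r,x)\le\Pb[\tau\le\sigma].
\]
By \eqref{eq:equi}, applied on arbitrary horizons, the functions $H[\Psi_n](\cdot,r,x)$ are locally equicontinuous on $(r,\infty)$. So $\tau$ has no finite atom, and $H[\Psi_n]\to H[\Psi]$ pointwise. Both \eqref{eq:H} and the Lipschitz bound pass to the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BH} T. Blore and B. Hambly. Quantitative stability of physical solutions to the supercooled Stefan problem with blow-ups. arXiv:2612.35416, 2026.
\bibitem{Bru} N. Brunel. Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. \emph{J. Comput. Neurosci.} 8 (2000), 183--208.
\bibitem{CCP} M. J. C\'aceres, J. A. Carrillo and B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.} 1 (2011), article 7.
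\bibitem{DIRT} F. Delarue, J. Inglis, S. Rubenthaler and E. Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.} 125 (2015), 2451--2492.
\bibitem{DPSZ} X. Dou, B. Perthame, D. Salort and Z. Zhou. Noisy integrate-and-fire equation: continuation after blow-up. arXiv:2409.14749, 2024.
\bibitem{DTXZ} X. Dou, L. Tao, Z. Xue and Z. Zhou. Resolving the blow-up: a time-dilated numerical framework for multiple firing events in mean-field neuronal networks. arXiv:2603.18475, 2026.
\bibitem{DZ} X. Dou and Z. Zhou. Dilating blow-up time: a generalized solution of the NNLIF neuron model and its global well-posedness. arXiv:2206.06972, 2022.
\bibitem{Eva} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.
\bibitem{GK} I. Gy\"ongy and N. Krylov. On the splitting-up method and stochastic partial differential equations. \emph{Ann. Probab.} 31 (2003), 564--591.
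\bibitem{HPRRS} B. Hambly, A. Petronilia, C. Reisinger, S. Rigger and A. S{\o}jmark. Contagious McKean--Vlasov problems with common noise: from smooth to singular feedback through hitting times. arXiv:2307.10800, 2023.
\bibitem{KS} M. Krupa and P. Szmolyan. Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions. \emph{SIAM J. Math. Anal.} 33 (2001), 286--314.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{MR} E. F. Mishchenko and N. Kh. Rozov. \emph{Differential Equations with Small Parameters and Relaxation Oscillations}. Plenum Press, 1980.
\bibitem{PT} N. Papadopoulos and T. Taillefumier. Physical blowups via buffered time change in a mean-field neural network. arXiv:2508.15961, 2025.
\bibitem{Ric} M. J. E. Richardson. Effects of synaptic conductance on the voltage distribution and firing rate of spiking neurons. \emph{Phys. Rev. E} 69 (2004), 051918.
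\bibitem{ST} L. Sadun and T. Taillefumier. Global solutions with infinitely many blowups in a mean-field neural network. arXiv:2205.08035, 2022.
\bibitem{TW} T. Taillefumier and P. Whitman. Characterization of blowups via time change in a mean-field neural network. arXiv:2205.07155, 2022.
\end{thebibliography}

\end{document}
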